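\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pfend}{\hfill$\blacksquare$\medskip}

\title{Realized Conditional Quantiles without Self-Similarity:\\ Minimax Rates and Efficiency in Markov Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
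\maketitle

\begin{abstract}
This paper determines how much high-frequency data improve the rate of estimating a daily conditional quantile when no parametric, location-scale, or self-similar structure is imposed.
The log price and $d$ stationary, mean-reverting state variables follow a time-homogeneous, uniformly elliptic diffusion, which may have leverage.
Its drift and covariance are unknown functions of the state in sufficiently large H\"older balls of orders $\beta-2$ and $\beta-1$, for a non-integer $\beta>\max(3,d/2)$.
Suppose that price and state are recorded without noise $m\ge2$ times a day for $n$ days.
We prove that the minimax rate for the quantile at a given state is $(nm^2)^{-\beta/(2\beta+d)}$ plus a floor, which is $n^{-1/2}$ for $d\le3$, $(\log n/n)^{1/2}$ for $d=4$, and $n^{-\beta/(2\beta+d-4)}$ for $d\ge5$.
Hence the parametric rate, which daily data never give, is attainable exactly when $d\le 3$ and $m$ is at least of order $n^{d/(4\beta)}$.
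An estimator built from iterated linear regressions attains the minimax rate.
It is asymptotically normal and semiparametrically efficient when $d\le3$ and $m/n^{d/(4\beta)}\to\infty$.
If spot variance is a known increasing function of one unobserved state variable, an instrumental variable version remains efficient, provided that $d\le3$, $\beta>d+2$, and $n/m\to0$.
For $d=1$, it uses prices alone.
\end{abstract}

\noindent\textbf{Keywords:} High-frequency financial data, leverage effect, minimax rate, realized quantile, semiparametric efficiency, value at risk

\section{Introduction}\label{SEC-1}

Value at risk is a conditional quantile of the next day's return, and it is usually estimated from a parametric model.
Examples are the CAViaR model (Engle and Manganelli, 2004) and quantile regression for GARCH models (Xiao and Koenker, 2009).
High-frequency data enter such models through realized measures, which serve as explanatory variables or as volatility proxies (Hansen et al., 2012; \v{Z}ike\v{s} and Barun\'ik, 2016).
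If the model is correct, $n$ days of data give the convergence rate $n^{-1/2}$.
If the quantile is only known to be a $\beta$-smooth function of $d$ explanatory variables, the usual rate is the slower $n^{-\beta/(2\beta+d)}$ (Stone, 1980; Chaudhuri, 1991).

Another line of work extracts the daily quantile from intraday returns directly.
Dimitriadis and Halbleib (2022) rescale an intraday sample quantile, which is justified for self-similar prices.
Kim et al.\ (2021) place this realized quantile in a location-scale realized GARCH model.
They prove root-$n$ asymptotic normality when the number $m$ of observations per day satisfies $n/m\to0$.
They point out that data often violate self-similarity, and they leave two problems open: to find a realized quantile that does not rely on it, and to allow for leverage.
Gatta et al.\ (2025) replace self-similarity by a model with independent Student-$t$ innovations in business time.
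These papers raise a more basic question.
If the parametric and scaling assumptions are all removed, how much do intraday data reveal about the daily conditional quantile?

We answer this question for Markov diffusions.
The log price and a stationary, mean-reverting state of dimension $d$ follow a time-homogeneous, uniformly elliptic diffusion.
The drift and covariance are unknown bounded functions of the state with smoothness $\beta-2$ and $\beta-1$, where $\beta>\max(3,d/2)$ is not an integer.
When price and state are observed without noise $m\ge2$ times a day, the minimax rate at a given state, over a sufficiently large H\"older ball, is
\begin{equation}\label{rate}
r_{n,m}=(nm^2)^{-\frac{\beta}{2\beta+d}}+r_{n,\infty},\qquad
r_{n,\infty}=\begin{cases}n^{-1/2},& d\le3,\\ (\log n/n)^{1/2},& d=4,\\ n^{-\frac{\beta}{2\beta+d-4}},& d\ge5.\end{cases}
\end{equation}
Until the floor is reached, the $nm$ observations act like $nm^2$ daily ones.
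At the floor, four dimensions have disappeared from the nonparametric rate.
For $d\le3$, a number $m\ge n^{1/4}$ of observations per day already gives a root-$n$, asymptotically normal estimator.
No regular estimator improves on its variance, even with a continuous record.

We also treat the case in which the state variable that determines spot variance, through a known link, is unobserved.
We estimate it on both sides of each regression time and use the estimate from the past as an instrument for the estimate from the future.
For $d\le3$ and $\beta>d+2$, this preserves efficiency under $n/m\to0$.
That is the sampling condition which Kim et al.\ (2021) impose in their parametric model.

The estimator combines known devices.
Gatta et al.\ (2025) raise an intraday characteristic function to a power and invert it.
We do the same with an operator, which we estimate by projection as in Gobet et al.\ (2004) and in least squares temporal difference learning (Bradtke and Barto, 1996).
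Hansen and Lunde (2014) use lagged realized measures as instruments in linear autoregressions.

The closest theoretical results are the following.
Chen et al.\ (2004) show that multistage smoothing over a fixed number of steps improves on direct smoothing, without changing the rate.
Continuous observation is known to accelerate estimation of the invariant density (Castellana and Leadbetter, 1986), where the gain is two dimensions (Dalalyan and Rei\ss, 2007).
Mou (2025) bounds the Sobolev error of temporal difference learning for discounted value functions of elliptic diffusions.
His bound is the sum of a root-$n$ term, whose constant depends on the basis, and of approximation and discretization errors.
Comte and Marie (2024) estimate a scalar transition density by regression at the target lag and obtain nonparametric rates.
To our knowledge, the rate \eqref{rate} and the efficiency results given here are new.

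Section \ref{SEC-2} describes the model, and Section \ref{SEC-3} presents the estimators and the theorems.
Section \ref{SEC-4} concludes.
Section \ref{SEC-Proof} contains the proofs.

\section{Nonparametric dynamic quantile models}\label{SEC-2}

\subsection{Markov diffusion models}

Time is measured in days. The log price $X_t\in\R$ and the state $Z_t=(Z_t^1,\ldots,Z_t^d)^\top$ satisfy
\begin{equation}\label{model}
d\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=b(Z_t)\,dt+dM_t,\qquad dM_t=a(Z_t)^{1/2}dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a $(1+d)$-dimensional Brownian motion for a filtration $(\FF_t)$.
We write $b=(\mu,b_Z^\top)^\top$ and denote the upper left entry of $a$, the spot variance, by $\sigma^2$.
The other entries in the first row of $a$ describe leverage.
The state may contain volatility, an implied volatility index, or other risk factors.

Let $\Pr_z$ and $\E_z$ refer to the process started at $Z_0=z$.
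Fix a state $z_0$ and a level $\tau\in(0,1)$. The target is
\[
Q=F^{-1}(\tau),\qquad F(y)=\Pr\nolimits_{z_0}(X_1\le y).
\]
By the Markov property, $Q$ is the conditional $\tau$-quantile of $X_{t+1}-X_t$ given $\FF_t$ when $Z_t=z_0$.
The whole shape of the conditional distribution may change with the state.

\subsection{A substitute for self-similarity}

For a frequency $\xi>0$, which we suppress from the notation, define
\[
P_tf(z)=\E_z\big[e^{\ii\xi X_t}f(Z_t)\big],\qquad \varphi_t=P_t1,\qquad \ii=\sqrt{-1}.
\]
Thus $\varphi_t(z)$ is the conditional characteristic function of the return over horizon $t$.
The Markov property gives
\begin{equation}\label{semigroup}
\varphi_{s+t}=P_t\varphi_s .
\end{equation}
If $\mu=0$ and $\sigma$ is constant, \eqref{semigroup} yields the square-root-of-time rule behind the realized quantile.
In general, it expresses the daily distribution exactly through intraday conditional expectations.
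Each of these can be estimated from the whole sample.

\section{Estimation procedure}\label{SEC-3}

\subsection{Two-step estimation procedure with observed states}\label{SEC-3.1}

Suppose that $(X_{l/m},Z_{l/m})$, $0\le l\le nm$, are observed.
Choose a step $\Delta\le1/2$ that is a multiple of $1/m$, and set
\[
t_i=1+i\Delta,\qquad \zeta_i=Z_{t_i},\qquad 0\le i\le N=\lfloor (n-2)/\Delta\rfloor .
\]
Divide one day into $k=\lceil1/\Delta\rceil$ steps by $s_0=0$ and $s_j=1-(k-j)\Delta$, $1\le j\le k$.
Only the first step can be shorter than $\Delta$. Put
\[
R_{ij}=\exp\big\{\ii\xi\,(X_{t_{i-1}+s_j-s_{j-1}}-X_{t_{i-1}})\big\}.
\]
Partition $\R^d$ into cubes of side $h$, called cells, one of which is centered at $z_0$.
Let $D$ be the union of the cells that meet the ball of radius $\ell_n=(\log n)^{3/4}$ around $z_0$.
Let $\VV$ be the space of complex functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cell.
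Let $\VV_D$ consist of those that vanish outside $D$.

In the first step, we start from $\hat u_0=1$ and run the linear regressions
\begin{equation}\label{LS}
\hat u_j=\arg\min_{u\in\VV_D}\sum_{i=1}^N\big|R_{ij}\hat u_{j-1}(\zeta_i)-u(\zeta_{i-1})\big|^2,\qquad j=1,\ldots,k.
\end{equation}
For $j\ge2$, each regression multiplies the coefficient vector by the same matrix.
We set $\hat\varphi(\xi)=\hat u_k(z_0)$.
If the design is singular or $|\hat u_k(z_0)|>2$, we set $\hat\varphi(\xi)=0$ instead.

In the second step, we apply the inversion formula of Gil-Pelaez (1951):
\begin{equation}\label{inv}
\begin{aligned}
\hat F(y)&=\frac12-\frac1\pi\int_{1/n}^{\log n}\mathrm{Im}\{e^{-\ii\xi y}\hat\varphi(\xi)\}\frac{d\xi}{\xi},\\
\hat Q&=\inf\{y\in[-\log n,\log n]:\hat F(y)\ge\tau\},
\end{aligned}
\end{equation}
with $\hat Q=\log n$ if the set is empty.
The step $\Delta$ is the smallest multiple of $1/m$ that is at least $\Delta_*$, where
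\begin{equation}\label{tuning}
\Delta_*=\begin{cases}n^{-d/(4\beta)}/\log n,& d\le3,\\ C_*n^{-2/(2\beta+d-4)},& d\ge4,\end{cases}
\qquad\text{and}\qquad h=(\Delta^2/n)^{1/(2\beta+d)}.
\end{equation}

The theory uses the conditions below.
For non-integer $s$, the norm $\|\cdot\|_{C^s}$ bounds a function, its derivatives up to order $\lfloor s\rfloor$, and the $(s-\lfloor s\rfloor)$-H\"older constants of the highest derivatives.

\begin{assumption}\label{A1}
The number $\beta>\max(3,d/2)$ is not an integer, and for a constant $K$:
\begin{enumerate}
\item[(a)] $\|a\|_{C^{\beta-1}}\le K$, $\|b\|_{C^{\beta-2}}\le K$, and $a\ge K^{-1}\Id$;
\item[(b)] $z^\top b_Z(z)\le-|z|/K$ whenever $|z|\ge K$;
\item[(c)] $Z$ is stationary.
\end{enumerate}
\end{assumption}

We denote the class of these models by $\cM=\cM(\beta,d,K)$.

\begin{remark}
The orders in (a) make $\varphi_t$ a $\beta$-smooth function of the state, and (b) is a mean reversion condition.
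The class has no jumps, microstructure noise, overnight gaps, or intraday seasonality.
In particular, it is an alternative to the realized GARCH model of Kim et al.\ (2021) and does not contain it.
\end{remark}

The first two theorems identify the minimax rate.

\begin{theorem}\label{Thm-1}
There are constants $C_*$, $C$, and $n_0$, depending only on $(\beta,d,K,\tau,z_0)$, such that for all $n\ge n_0$ and $m\ge2$,
\[
\sup_{\cM}\E|\hat Q-Q|\le C\,r_{n,m}.
\]
\end{theorem}

\begin{theorem}\label{Thm-2}
There are positive constants $K_0$, $c$, and $n_0$, depending only on $(\beta,d,\tau,z_0)$, such that for all $K\ge K_0$, $n\ge n_0$, and $m\ge1$,
\[
\inf_{\check Q}\sup_{\cM}\E|\check Q-Q|\ge c\,r_{n,m},
\]
where the infimum is over all estimators.
The bound $c\,r_{n,\infty}$ holds even if $(X,Z)$ is observed continuously on $[0,n]$.
If $d\ge2$ and $\tau\ne1/2$, both bounds also hold over the models in $\cM$ with $\mu=0$.
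\end{theorem}

\begin{remark}
The rate has a simple explanation.
There are $nm$ intraday observations, and each regression error has variance of order $1/m$. This gives the effective sample size $nm^2$.
The errors of the earlier regressions are smoothed by the later ones, and together they are weighted by the expected time that the state spends near each point.
For $d\ge3$, this weight has the singularity $|z-z_0|^{2-d}$, which is square integrable only if $d<4$.
The last statement of Theorem \ref{Thm-2} shows that, for $d\ge2$, the rate is not merely the cost of an unknown expected return.
\end{remark}

To state the limit distribution for $d\le3$, let $\nu$ be the invariant density of $Z$ and let $p_t(z,z')$ be the kernel of $P_t$.
Write $\cD f=(\ii\xi f,\nabla f^\top)^\top$ and define
\begin{align*}
\gamma_\xi(z)&=\frac1{\nu(z)}\int_0^1p_t(z_0,z)\,\cD\varphi_{1-t}(z)\,dt,\\
\gamma(z)&=\frac1{\pi F'(Q)}\int_0^\infty\mathrm{Im}\{e^{-\ii\xi Q}\gamma_\xi(z)\}\frac{d\xi}\xi,\qquad V=\int\gamma^\top a\gamma\,\nu\,dz.
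\end{align*}
The integrals defining $\gamma_\xi$ and $\gamma$ converge in $L^2(\nu)$, as shown in the proof.
Consider the local alternatives with drift $b+n^{-1/2}aq$, where $q\in C_c^\infty(\R^d;\R^{1+d})$.
We call an estimator regular if $\sqrt n$ times its error has the same limit law under all of them.

\begin{theorem}\label{Thm-3}
Fix a model that satisfies Assumption \ref{A1} with $d\le3$, and let $n\to\infty$ with $m/n^{d/(4\beta)}\to\infty$. Then $0<V<\infty$ and
\begin{equation}\label{CLT}
\sqrt n(\hat Q-Q)=\frac1{\sqrt n}\int_0^n\gamma(Z_t)^\top dM_t+o_p(1)\overset{d}{\to}N(0,V).
\end{equation}
The estimator $\hat Q$ is regular.
The limit law of every regular estimator, even one based on the continuous record of $(X,Z)$, is the convolution of $N(0,V)$ with a probability law.
\end{theorem}

\begin{remark}
Inference does not require an estimate of $V$.
Split the sample into a fixed number, at least two, of consecutive parts of equal length.
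By \eqref{CLT} and the martingale central limit theorem, the estimates from the parts are asymptotically independent and normal with a common variance.
Their usual Student interval is therefore asymptotically valid, as in Ibragimov and M\"uller (2010).
\end{remark}

\subsection{Two-step estimation procedure with latent volatility}

Now only $X$ and $Z^2,\ldots,Z^d$ are observed at the times $l/m$. When $d=1$, the data are the prices alone.

\begin{assumption}\label{A2}
~
\begin{enumerate}
\item[(a)] $d\le3$ and $\beta>d+2$.
\item[(b)] $\sigma^2(z)=\psi(z_1)$ for a known function $\psi$ with $\psi'(x)\ge K^{-1}e^{-K|x|}$.
\end{enumerate}
\end{assumption}

For example, $\psi$ may be a logistic function between two known variance bounds.
The drift of volatility, the volatility of volatility, and the leverage remain unknown functions.

With $m_0=\lfloor\sqrt m\rfloor$, define the forward and backward local realized variances
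\[
RV_i^\pm=\frac m{m_0}\sum_{l=1}^{m_0}\big(X_{t_i\pm l/m}-X_{t_i\pm(l-1)/m}\big)^2 .
\]
Let $\zeta_i^\pm$ be $\zeta_i$ with its first coordinate replaced by the minimizer of $|\psi(x)-RV_i^\pm|$ over $|x-z_{0,1}|\le2\ell_n$.
In place of \eqref{LS}, we start from $\tilde u_0=1$ and let $\tilde u_j\in\VV_D$ solve the linear equations
\begin{equation}\label{IV}
\sum_{i=1}^N\phi(\zeta_{i-1}^-)\big\{R_{ij}\tilde u_{j-1}(\zeta_i^+)-\tilde u_j(\zeta_{i-1}^+)\big\}=0\qquad\text{for all }\phi\in\VV_D .
\end{equation}
The truncation, the inversion \eqref{inv}, and the tuning \eqref{tuning} are unchanged. They give $\tilde\varphi$ and $\tilde Q$.

\begin{theorem}\label{Thm-4}
Fix a model that satisfies Assumptions \ref{A1} and \ref{A2}, and let $n\to\infty$ with $n/m\to0$.
Then \eqref{CLT} holds for $\tilde Q$. In particular, $\tilde Q$ is regular and attains the efficiency bound of Theorem \ref{Thm-3}.
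\end{theorem}

\begin{remark}
The state is measured with an error of order $m^{-1/4}$, which creates a bias of order $m^{-1/2}$ in each of the $k$ regressions.
In \eqref{IV}, the instrument belongs to the past and the same forward measurement is used on both sides.
As a result, these biases telescope and their total is still of order $m^{-1/2}$.
The theorem concerns the quantile at a specified state.
A forecast also requires today's state, whose measurement error is a separate matter.
\end{remark}

\section{Conclusion}\label{SEC-4}

In smooth elliptic diffusion models, the Markov property can take over the role that self-similarity plays for the realized quantile.
High-frequency data then change the convergence rate of conditional quantile estimation, and \eqref{rate} gives the exact order of the gain.
With at most three state variables and frequent enough sampling, the daily conditional quantile has an efficient root-$n$ estimator that needs no parametric model.
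Under Assumption \ref{A2} and $n/m\to0$, this remains true when volatility is latent.

The results are asymptotic, and we have not studied finite-sample performance.
We do not know the weakest sampling condition for latent volatility.
Jumps, microstructure noise, and unknown intraday seasonality are also left open.

\section{Proofs}\label{SEC-Proof}

We translate the state so that $z_0=0$, which only changes $K$.
The constants $c,C>0$ depend only on $(\beta,d,K,\tau,z_0)$ and vary between occurrences.
We write $g_t$ for the $N(0,Ct\,\Id)$ density on $\R^d$, where $C$ may also grow between occurrences.
For $t\le3$, factors $e^{C|z|}$ and shifts of $z$ by $O(\sqrt t)$ can thus be absorbed into $Cg_t(z)$.
Throughout, $n$ is large, $r=r_{n,m}$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
In all statements about the estimators, $0<\xi\le\log n$.

A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$.
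Borrowing a notation from random matrix theory, we write $A\prec B$ if $\Pr(|A|>n^\varepsilon B)$ is negligible for every $\varepsilon>0$.
These statements are uniform in the model, $m$, $\xi$, and all indices.
They are preserved by maxima and sums over polynomially many indices.
We use Freedman's (1975) inequality in the following form: a martingale with increments bounded by $B$ and predictable variation $\prec s^2$, for constants $B$ and $s$, is $\prec s+B$.

Put
\[
\delta=h^\beta\Delta^{-1/2}\asymp(Nh^d)^{-1/2},\qquad \rho=\delta(\sqrt\Delta/h)^{d/2}.
\]
By \eqref{tuning}, $h^2/\Delta\to0$ for $d\le3$, and $h^2/\Delta$ is as small as we wish for $d\ge4$ once $C_*$ is large.
For $d=1$, we even have $h\le\Delta$.
Together with $\Delta\le2\max(1/m,\Delta_*)$, this gives
\begin{equation}\label{orders}
\begin{gathered}
h^\beta\le Cr,\qquad k\rho\le Ch^{\beta-\max(3,d/2)}\le n^{-c},\qquad \delta^2\le k\rho\,h^\beta,\\
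\sum_{l=1}^kh^d(l\Delta)^{-d/2}\le C\log n .
\end{gathered}
\end{equation}
Finally, let $\alpha=\min(\beta-3,1/2)$, $\lambda=1/(4K)$, and $\omega_t=\xi(1+\xi)^\beta e^{-\lambda\xi^2t}$.

\subsection{Proof of Theorem \ref{Thm-1}}

\begin{lemma}\label{L1}
Under Assumption \ref{A1}, the following statements hold.
\begin{enumerate}
\item[(a)] For all $t\ge0$, $\|\Pr_z(Z_t\in\cdot)-\nu\|_{TV}\le\Lambda(z)e^{-ct}$, where $\Lambda(0)+\int\Lambda\nu\le C$.
Also, $ce^{-C|z|}\le\nu(z)\le C$.
On the ball of radius $2d$ around $z$, we have $\nu\asymp\nu(z)$ and $\|1/\nu\|_{C^{2+\alpha}}\le C/\nu(z)$.
\item[(b)] For $0<t\le2$ and $\xi\ge0$, $p_t(z,z')$ is continuous in $(t,z,z')$.
The $C^{2+\alpha}$ norm of $y\mapsto p_t(z,z'+\sqrt t\,y)$ on $\{|y|\le\sqrt d\}$ is at most $Ce^{-\lambda\xi^2t}g_t(z-z')$.
\item[(c)] For $0\le t\le1$, $|\varphi_t|\le e^{-\lambda\xi^2t}$ and $\|\varphi_t-e^{-\lambda\xi^2t}\|_{C^\beta}\le C\omega_t$.
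For fixed $\xi$, $\varphi$ is $C^{1,2}$ and $\cD\varphi$ is uniformly continuous in $(t,z)$.
\item[(d)] Under $\Pr_0$, the density of $Z_t$ is at least $ct^{-d/2}e^{-C|z|^2/t}$ for $t\le1$.
The density $F'$ is continuous, and $ce^{-Cy^2}\le F'(y)\le Ce^{-cy^2}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
We use four classical facts about uniformly elliptic operators with bounded coefficients.
\begin{itemize}
\item If $a$ is Lipschitz, the transition density has two-sided Gaussian bounds on bounded time intervals (Aronson, 1968).
\item If the coefficients are $C^\alpha$, the interior $C^{2+\alpha}$ norm of a solution of the homogeneous parabolic or elliptic equation is at most $C$ times its supremum (Friedman, 1964, Chapter 3).
\item If the coefficients and the source are time independent and $C^s$, with $s$ not an integer, the bounded solution of the Cauchy problem with zero initial value has parabolic $C^{s+2}$ norm at most $C$ times the $C^s$ norm of the source (Ladyzhenskaya et al., 1968, Theorem IV.5.1).
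\item The values of a positive entire solution of an elliptic equation in divergence form are comparable on each ball of fixed radius (Gilbarg and Trudinger, 2001, Theorem 8.20).
\end{itemize}

The Gaussian bounds give (d).
Subtracting $2\lambda$ from the upper left entry of $a$ leaves a uniformly elliptic matrix.
Hence $(X,Z)$ has the law of $(X^*+\sqrt{2\lambda}\,W^*,Z)$, where $(X^*,Z)$ is the diffusion with the reduced matrix and $W^*$ is an independent Brownian motion.
This produces the factor $e^{-\lambda\xi^2t}$ in $P_t$.

The transition density of $(X^*,Z)$ is continuous and solves the forward equation.
In non-divergence form, that equation has $C^\alpha$ coefficients because $\beta>3$.
Apply the interior estimate on cylinders of radius proportional to $\sqrt t$ and use the Gaussian upper bound.
Multiplying by $e^{\ii\xi x}$ and integrating over $x$ gives (b).

The function $e^{\ii\xi x}\{e^{\lambda\xi^2t}\varphi_t(z)-1\}$ solves the Cauchy problem for the generator of $(X^*,Z)$, with zero initial value and source $e^{\ii\xi x}\{\ii\xi\mu-\xi^2(\sigma^2-2\lambda)/2\}$.
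The $C^{\beta-2}$ norm of the source is at most $C\xi(1+\xi)^\beta$. This proves (c).

For small $c_0>0$, the function $\Lambda_0(z)=\exp(c_0\sqrt{1+|z|^2})$ satisfies $\mathcal L\Lambda_0\le-c\Lambda_0+C$, where $\mathcal L$ is the generator of $Z$.
This drift condition and the Gaussian lower bound are the hypotheses of Harris' theorem (Hairer and Mattingly, 2011), which gives the first claim in (a) with $\Lambda=C\Lambda_0$.
Invariance over one unit of time gives $\nu\le C$ and $\nu(0)\ge c$.
Since $\nu$ solves the stationary forward equation, the second and fourth facts give the rest of (a).
\pfend

Let $\Pi$ be the $L^2(\nu)$ projection onto $\VV$, taken cell by cell, and let $\Pi^\perp=1-\Pi$.
For a cell $I$ with center $z_I$, let $\phi_I$ be a vector of real polynomials that form an orthonormal basis for $\nu(\cdot\mid I)$, extended by zero outside $I$.
By Lemma \ref{L1}(a), $|\phi_I|\le C$ and $|\nabla\phi_I|\le C/h$ on $I$.
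The kernel of $\Pi$ is
\[
\kappa_0(z,z')=\sum_I\phi_I(z)^\top\phi_I(z')\nu(z')/\nu(I),\qquad |\kappa_0(z,z')|\le Cg_{h^2}(z-z').
\]
Write $P=P_\Delta$, $T=\Pi P$, and $u_j=\varphi_{s_j}$.
The population version of \eqref{LS} is $v_0=1$, $v_1=\Pi u_1$, and $v_j=Tv_{j-1}$ for $j\ge2$.
The next lemma shows that its approximation errors do not accumulate.

\begin{lemma}\label{L2}
Let $\epsilon_n=(h^2/\Delta)^{1+\alpha/2}$ and $G_l(z,z')=e^{-\lambda\xi^2l\Delta}g_{h^2+l\Delta}(z-z')$ for $0\le l<k$.
\begin{enumerate}
\item[(a)] For $l\ge1$, the kernel of $T^l\Pi^\perp$ is bounded by $c_lG_l$, where $\sum_lc_l\le C\epsilon_n$.
\item[(b)] The kernel $\kappa_l$ of $T^l\Pi$ is bounded by $CG_l$. It differs from the kernel of $\Pi P^l$ by at most $C\epsilon_nG_l$.
\item[(c)] $\|v_j-u_j\|_\infty\le Ch^\beta\omega_{s_j}$ for $j\le k$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The kernel of $P^l\Pi^\perp$ is $\nu\,\Pi^\perp\{p_{l\Delta}(z,\cdot)/\nu\}$.
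The operator $\Pi^\perp$ annihilates quadratic polynomials on each cell.
Taylor's formula and Lemma \ref{L1}(a)--(b) therefore bound this kernel by
\[
C\epsilon_nl^{-1-\alpha/2}e^{-\lambda\xi^2l\Delta}g_{l\Delta}(z-z').
\]
Fix the variance constant of $g$ here, so that $g_s*g_t=g_{s+t}$.
Substituting $\Pi=1-\Pi^\perp$ gives
\[
(P\Pi)^{l-1}P\Pi^\perp=\sum_{p\ge1}(-1)^{p-1}\sum_{\substack{l_1+\cdots+l_p=l\\ l_1,\ldots,l_p\ge1}}P^{l_1}\Pi^\perp\cdots P^{l_p}\Pi^\perp .
\]
The kernel of this operator is at most $c_le^{-\lambda\xi^2l\Delta}g_{l\Delta}$, where
\[
\sum_lc_l\le\sum_{p\ge1}\Big(C\epsilon_n\sum_{l\ge1}l^{-1-\alpha/2}\Big)^p\le C\epsilon_n,
\]
because $\epsilon_n$ is small. Applying $\Pi$ on the left proves (a). Part (b) follows from
\[
T^l\Pi=\Pi(P\Pi)^l=\Pi P^l-\sum_{j=1}^lT^j\Pi^\perp P^{l-j}.
\]
By \eqref{semigroup}, $v_j-u_j=T(v_{j-1}-u_{j-1})-\Pi^\perp u_j$. Hence
\[
v_j-u_j=-\sum_{l=0}^{j-1}T^l\Pi^\perp(\Pi^\perp u_{j-l}).
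\]
Lemma \ref{L1}(c) gives $\|\Pi^\perp u_j\|_\infty\le Ch^\beta\omega_{s_j}$, so (c) follows from (a).
\pfend

\begin{lemma}\label{L3}
Let $Y_i$ be the same function, for every $i$, of the path $(Z_{t_{i-1}+t},X_{t_{i-1}+t}-X_{t_{i-1}})_{|t|\le1}$.
Suppose that $Y_i=0$ unless $\zeta_{i-1}$ lies in a given cube of side $3h$, that $|Y_i|\le B$, and that $\E|Y_i|^2\le s^2$. Then
\[
\frac1N\sum_{i=1}^NY_i-\E Y_1\prec\frac s{\sqrt N}+\frac BN .
\]
In particular, if $0\le Y_i\le C$, the average is $\prec\E Y_1+1/N$.
\end{lemma}

\noindent\textbf{Proof.}
Group the indices into consecutive blocks of length $k$.
From any starting state, the expected number of visits to the cube within a block is at most $C\log n$, by Lemma \ref{L1}(b) and \eqref{orders}.
Markov's inequality and the strong Markov property show that more than $(\log n)^3$ visits occur with probability at most $e^{-c\log^2n}$.

Replace a block sum by zero when this happens. The change in its mean is a negligible multiple of $B$.
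The truncated sum is bounded by $B(\log n)^3$.
By the Cauchy--Schwarz inequality, its second moment is at most $ks^2(\log n)^3$.

Split the blocks into $\lceil\log^2n\rceil$ residue classes.
By Lemma \ref{L1}(a) and the Markov property, the joint law of the sums in one class is within negligible total variation distance of the product of their laws.
Bernstein's inequality within each class completes the proof.
\pfend

The variables $U_{ij}=R_{ij}u_{j-1}(\zeta_i)-u_j(\zeta_{i-1})$ are martingale differences in $i$, by \eqref{semigroup}. Define
\begin{equation}\label{Ldef}
L_j(z)=\frac1N\sum_{i=1}^N\sum_{l=1}^j\frac{1_D(\zeta_{i-1})\,\kappa_{j-l}(z,\zeta_{i-1})}{\nu(\zeta_{i-1})}\,U_{il}.
\end{equation}

\begin{lemma}\label{L4}
We have $\|L_k(0)\|_2\le Cr\,\omega_{1/2}$ and
\begin{equation}\label{linear}
\|\hat\varphi(\xi)-\varphi_1(0)-L_k(0)\|_2\le Ch^\beta\omega_1+n^{-c}r .
\end{equation}
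\end{lemma}

\noindent\textbf{Proof.}
Let $\theta=(\log n)^{1/3}$ and $\|f\|_w=\sup_ze^{-\theta|z|}|f(z)|$.
Since $e^{C\theta^2}\prec1$, Lemma \ref{L2}(b) gives
\begin{equation}\label{stable}
\|T^lf\|_w\prec\|f\|_w,\qquad f\in\VV,\quad l<k.
\end{equation}
Since $\theta\ell_n=(\log n)^{13/12}$, a function that is bounded by a power of $n$ and vanishes for $|z|\le\ell_n-1$ has negligible norm.

Identify $f\in\VV$ with its coefficients in the bases $\phi_I$.
For a block matrix $A$, let $\tn A$ be the supremum of all row and column sums of $|A_{IJ}|e^{\theta|z_I-z_J|}$.
This norm is submultiplicative.
Up to a constant, it bounds the operator norms for $\|\cdot\|_w$, for $\|\cdot\|_\infty$, and, by Schur's test, for the Euclidean norm of the coefficients.

\medskip\noindent\emph{Step 1: the one-step operator.}
For $I\subset D$, write
\[
\cA_I[Y]=\frac1{N\nu(I)}\sum_{i=1}^N\phi_I(\zeta_{i-1})Y_i .
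\]
By Lemma \ref{L1}(a), $1/\nu\prec1$ on $D$, so $h^d\prec\nu(I)\le Ch^d$.
For $j\ge2$, regression \eqref{LS} reads $\hat u_j=\hat T\hat u_{j-1}$ with $\hat T=\hat A^{-1}\hat B$, where
\[
\hat A_{IJ}=\cA_I[\phi_J(\zeta_{i-1})^\top],\qquad \hat B_{IJ}=\cA_I[R_{i2}\phi_J(\zeta_i)^\top].
\]
Here $J\subset D$ for $\hat A$, and $J$ is any cell for $\hat B$.
The matrix $\hat A$ is block diagonal with mean $\Id$, and $B=\E\hat B$ represents $1_DT$.

Lemma \ref{L1}(b) gives $|B_{IJ}|\le Ch^dg_\Delta(z_I-z_J)$, so $\tn B\prec1$. Lemma \ref{L3} gives
\[
\tn{\hat A-\Id}\prec\delta,\qquad \hat B_{IJ}-B_{IJ}\prec\delta(h/\sqrt\Delta)^{d/2}+\delta^2 .
\]
Outside an event of negligible probability,
\begin{equation}\label{short}
|\zeta_i-\zeta_{i-1}|\le\sqrt\Delta\,(\log n)^{3/5}
\end{equation}
for all $i$. Call two cells near if their centers are within twice this distance.
For the other pairs, $\hat B_{IJ}=0$, and their contribution to $\tn B$ is negligible.
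Each cell has $\prec(\sqrt\Delta/h)^d$ near cells, and $e^{\theta|z_I-z_J|}\prec1$ for them.
Thus $\tn{\hat B-B}\prec\rho+\rho^2$, and
\begin{equation}\label{Hbound}
H=\hat T-1_DT\quad\text{satisfies}\quad\tn H\prec\rho .
\end{equation}

The operator $1_DT$ is a contraction in $L^2(\nu)$.
By \eqref{Hbound}, the $L^2(\nu)$ operator norm of $H$ on $\VV_D$ is $\prec\rho$.
Since $k\rho\le n^{-c}$ and $\|\hat u_1\|_\infty\prec1$, all $\hat u_j$ have $L^2(\nu)$ norm $\prec1$. This gives the crude bound
\begin{equation}\label{crude}
\max_j\|\hat u_j\|_\infty\prec h^{-d/2}.
\end{equation}

\noindent\emph{Step 2: the martingale term.}
We have $|U_{il}|\le2$. By Lemma \ref{L1}(c),
\[
\E(|U_{il}|^2\mid\FF_{t_{i-1}})\le\E\big(|R_{il}u_{l-1}(\zeta_i)-u_{l-1}(\zeta_{i-1})|^2\mid\FF_{t_{i-1}}\big)\le C\Delta\,\omega_{s_{l-1}}^2 .
\]
Let $\Gamma=\sum_{l=0}^{k-1}g_{h^2+l\Delta}$.
By Lemma \ref{L2}(b), the inner sum in \eqref{Ldef} has conditional standard deviation at most
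\[
C\sqrt\Delta\,\omega_0\,1_D(\zeta_{i-1})\,\Gamma(z-\zeta_{i-1})/\nu(\zeta_{i-1}).
\]
When $j=k$, we may replace $\omega_0$ by $\omega_{1/2}$, because $(k-l)\Delta+s_{l-1}\ge1-\Delta\ge1/2$.
Since $\int g_sg_t\le C(s+t)^{-d/2}$,
\begin{equation}\label{Green}
\frac\Delta N\int\Gamma^2\le\frac{C\Delta^2}n\Big(h^{-d}+\Delta^{-d/2}\sum_{l=1}^{2k}l^{1-d/2}\Big)\le Cr^2 .
\end{equation}
Indeed, the first term is $Ch^{2\beta}$.
The second is $O(1/n)$ for $d\le3$, $O(\log n/n)$ for $d=4$, and $O(h^{2\beta})$ for $d\ge5$.
Absorbing $1/\nu\le Ce^{C|z|}$ into the Gaussian densities, we obtain $\|L_k(0)\|_2\le Cr\omega_{1/2}$.

By Lemma \ref{L3}, each cell in $D$ contains $\prec Nh^d$ design points.
Hence \eqref{Green} shows that the predictable variation of $L_j(z)$ is $\prec r^2$ for every $j$ and $z$.
Its increments are deterministically $\prec\|\Gamma\|_\infty/N\prec\delta^2$, by \eqref{orders}.
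Freedman's inequality gives $L_j(z)\prec r$.
On a cell, the polynomial $L_j$ is controlled by its values at a fixed number of points, and outside $D$ it is bounded by a power of $n$. Therefore
\begin{equation}\label{Lsup}
\max_j\|L_j\|_w\prec r .
\end{equation}

\noindent\emph{Step 3: the recursion.}
Let $e_j=\hat u_j-v_j$, so that $e_0=0$. Let $f_j\in\VV_D$ have the coefficients
\[
\hat A^{-1}\cA\big[R_{ij}v_{j-1}(\zeta_i)-v_j(\zeta_{i-1})\big].
\]
Then $f_1=\hat u_1-1_Dv_1$ and $f_j=Hv_{j-1}$ for $j\ge2$. It follows that
\begin{equation}\label{recursion}
e_j=Te_{j-1}+He_{j-1}+f_j-o_j,
\end{equation}
where $o_1=1_{D^c}v_1$ and $o_j=1_{D^c}T\hat u_{j-1}$ for $j\ge2$.
By \eqref{crude}, $\|o_j\|_w$ is negligible outside an event of negligible probability.

The bracket defining $f_j$ equals $U_{ij}+U'_{ij}$, where
\[
U'_{ij}=R_{ij}(v_{j-1}-u_{j-1})(\zeta_i)-(v_j-u_j)(\zeta_{i-1}).
\]
The definitions of $u_j$ and $v_j$ show that $\cA_I[U_{ij}]$ and $\cA_I[U'_{ij}]$ both have mean zero.
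Lemmas \ref{L2}(c) and \ref{L3} give
\[
\cA_I[U_{ij}]\prec\delta\sqrt\Delta+\delta^2\prec h^\beta,\qquad \cA_I[U'_{ij}]\prec\delta h^\beta .
\]
Let $f_j^0\in\VV_D$ have the coefficients $\cA[U_{ij}]$.
Then $\|f_j-f_j^0\|_w\prec\rho r$ and $L_j=\sum_{l\le j}T^{j-l}f_l^0$.
Iterating \eqref{recursion} and using \eqref{stable} and \eqref{Hbound}, we get
\begin{equation}\label{close}
\max_j\|e_j-L_j\|_w\prec k\rho\,\big(r+\max_j\|e_j\|_w\big).
\end{equation}
Since $k\rho\le n^{-c}$, \eqref{Lsup} and \eqref{close} imply first $\max_j\|e_j\|_w\prec r$ and then $e_k(0)-L_k(0)\prec n^{-c}r$.
In particular, the truncation in $\hat\varphi$ occurs with negligible probability.
On the exceptional events, $\hat\varphi$ and $L_k(0)$ are bounded by a power of $n$.
Adding the bias in Lemma \ref{L2}(c) proves \eqref{linear}.
\pfend

\noindent\textbf{Proof of Theorem \ref{Thm-1}.}
The function $F$ is given by the formula in \eqref{inv}, with $\varphi_1(0)$ in place of $\hat\varphi$ and integration over $(0,\infty)$.
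For $|y|\le\log n$, the range $\xi<1/n$ contributes at most $\E_0|X_1-y|/n\le C\log n/n$.
The range $\xi>\log n$ is negligible by Lemma \ref{L1}(c).

Let $\mathcal E=\sup_{|y|\le\log n}|\hat F(y)-F(y)|$.
Since $\int_0^\infty\omega_{1/2}\,d\xi/\xi<\infty$, Lemma \ref{L4} and Minkowski's inequality give $\|\mathcal E\|_2\le Cr$.
By Lemma \ref{L1}(d), $|Q|\le C$ and $F'\ge c$ on $[Q-1,Q+1]$.
Hence $|\hat Q-Q|\le C\mathcal E$ whenever $\mathcal E\le c$, and
\[
\E|\hat Q-Q|\le Cr+C\log n\,\Pr(\mathcal E>c)\le Cr+Cr^2\log n\le Cr .
\]
\pfend

\subsection{Proof of Theorem \ref{Thm-2}}

\noindent\textbf{Proof of Theorem \ref{Thm-2}.}
We use Le Cam's two-point bound.
If the data laws of two models are within total variation distance $1/2$, and their quantiles are $Q$ and $\bar Q$, the minimax risk is at least $|\bar Q-Q|/4$.
It suffices to treat the two terms of $r_{n,m}$ separately.

Let $\vartheta$ be a smooth, odd, nonincreasing function that vanishes on $[-1,1]$ and equals $-1$ on $[2,\infty)$.
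The baseline model is
\[
dX_t=\sigma(Z_t^1)\,dW_t^0,\qquad dZ_t^j=\vartheta(Z_t^j)\,dt+dW_t^j,\quad 1\le j\le d.
\]
Its invariant density is constant on $[-1,1]^d$.
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$.
Let $c_1\in(0,1]$ be a small constant, on which $c$ and $C$ do not depend.
In Steps 1 and 2, $\sigma=1$, so $Q=\Phi^{-1}(\tau)$ for the standard normal distribution function $\Phi$.
In every alternative below, the return density is at most one, so $|\bar Q-Q|\ge|\bar F(Q)-\tau|$.

\medskip\noindent\emph{Step 1: the first term.}
Let $\varepsilon=(nm^2)^{-1/(2\beta+d)}$, $G(z)=c_1\varepsilon^\beta\chi(z/\varepsilon)$, and $\bar X_t=X_t+G(Z_t)-G(Z_0)$.
Since $\|G\|_{C^\beta}\le C$, It\^o's formula shows that $(\bar X,Z)$ belongs to $\cM$ for large $K$.
Given $Z$, the observed returns are independent and normal with variance $1/m$ in both models.
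The Kullback--Leibler divergence is therefore
\[
\tfrac12nm^2\,\E\{G(Z_{1/m})-G(Z_0)\}^2\le2nm^2\int G^2\nu\le Cc_1^2 .
\]
On the other hand, $0\le G\le G(0)$, so
\[
\bar F(Q)=\E_0\Phi\{Q+G(0)-G(Z_1)\}\ge\tau+cG(0)\Pr\nolimits_0(|Z_1|>1)\ge\tau+cc_1\varepsilon^\beta .
\]

\noindent\emph{Step 2: the floor.}
With $\varepsilon=n^{-1/(2\beta+d-4)}$, define
\[
\mu_n(z)=c_1\times\begin{cases}n^{-1/2}\chi(z),&d\le3,\\ (n\log n)^{-1/2}\chi(z)/(\varepsilon^2+|z|^2),&d=4,\\ \varepsilon^{\beta-2}\chi(z/\varepsilon),&d\ge5.\end{cases}
\]
In each case, $\|\mu_n\|_{C^{\beta-2}}\le C$, $\|\mu_n\|_\infty\to0$, and $n\int\mu_n^2\le Cc_1^2$.
By Lemma \ref{L1}(d), the integral over $t\le1/2$ of the density of $Z_t$ is at least $c\max(1,|z|^{2-d})$ for $|z|\le1$.
Thus, in every model of $\cM(\beta,d,K_0)$,
\begin{equation}\label{occupation}
\E_0\int_0^{1/2}\mu_n(Z_t)\,dt\ge cc_1r_{n,\infty}.
\end{equation}
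Give the price the drift $\mu_n$.
By Girsanov's theorem, the divergence between the continuous records is $\frac n2\int\mu_n^2\nu\le Cc_1^2$.
By \eqref{occupation},
\[
\bar F(Q)=\E_0\Phi\Big\{Q-\int_0^1\mu_n(Z_t)\,dt\Big\}\le\tau-cc_1r_{n,\infty}.
\]
Steps 1 and 2 prove the bounds over $\cM$.

\medskip\noindent\emph{Step 3: the floor when $\mu=0$.}
Now let $\tau\ne1/2$ and $\sigma^2(x)=2+\tanh x$.
Then $F(y)=\E_0\Phi(y/\sqrt{IV})$ with $IV=\int_0^1\sigma^2(Z_t^1)dt\in[1,3]$.
Since $Q\neq0$, the derivative of $v\mapsto\Phi(Q/\sqrt v)$ is bounded away from zero on $[1,3]$.

Start $Z$ at zero. Let $\bar Z$ be driven by the same Brownian motion, with $\bar Z_0^1=x\in[0,1]$ and with $\bar\mu(\bar Z_t)$ added to the drift of its first coordinate, where $\bar\mu$ is $0$ or $\mu_n$.
The difference of the first coordinates solves a linear differential equation with a bounded coefficient, so
\[
c\Big\{x+\int_0^t\bar\mu(\bar Z_s)ds\Big\}\le\bar Z_t^1-Z_t^1\le C,\qquad t\le1 .
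\]
In particular, $\overline{IV}\ge IV$.
We have $\tanh'(y)\ge e^{-2|y|}$, and $\E(e^{-2|\bar Z_t^1|}\mid\FF_s)\ge c$ when $|\bar Z^1_s|\le1$ and $s\le t\le1$. Hence
\begin{equation}\label{coupling}
|\bar Q-Q|\ge c\,\E(\overline{IV}-IV)\ge c\Big\{x+\E\int_0^{1/2}\bar\mu(\bar Z_s)\,ds\Big\}.
\end{equation}

Take $x=0$ and $\bar\mu=\mu_n$. By \eqref{occupation}, $|\bar Q-Q|\ge cc_1r_{n,\infty}$.
If both models start from $\nu$, the divergence between the continuous records is again at most $Cc_1^2$.
It remains to compare the invariant laws.
For two models in $\cM$ with the same $a$, Lemma \ref{L1}(a), Girsanov's theorem, and Pinsker's inequality give
\begin{equation}\label{initial}
\|\bar\nu-\nu\|_{TV}\le C\inf_{t>0}\big(\sqrt t\,\|\bar b-b\|_\infty+e^{-ct}\big).
\end{equation}
This tends to zero, which proves the bound $cr_{n,\infty}$.

\medskip\noindent\emph{Step 4: the first term when $\mu=0$ and $d\ge2$.}
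Keep the baseline of Step 3 and let $\varepsilon=(nm^2)^{-1/(2\beta+d)}$.
By Step 3, we may assume that $\varepsilon^\beta\ge n^{-1/2}$.
Then $m\le\varepsilon^{-d/2}$, and hence $\varepsilon^\beta\le m^{-1/2}$.

Let $z_*$ be $\varepsilon/2$ times the second unit vector.
Let $\Psi$ rotate $z$ about $z_*$, in the first two coordinates, through the angle $c_1\varepsilon^{\beta-1}\chi\{(z-z_*)/\varepsilon\}$.
This map rotates each sphere around $z_*$ rigidly and is the identity outside a ball of radius $\varepsilon$.
It therefore preserves Lebesgue measure and $\nu$.
Moreover, $\|\Psi^{\pm1}-\mathrm{id}\|_{C^\beta}\le C$ and $\|\Psi-\mathrm{id}\|_\infty\le c_1\varepsilon^\beta$.

Thus $(X,\Psi^{-1}(Z))$ is a model in $\cM$ with $\mu=0$.
Its quantile at zero is the baseline quantile at $\Psi(0)$, whose first coordinate is at least $cc_1\varepsilon^\beta$.
By \eqref{coupling} with $\bar\mu=0$, we have $|\bar Q-Q|\ge cc_1\varepsilon^\beta$.

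Let $p(z;x,z')$ be the baseline density of $(X_{1/m},Z_{1/m})$ given $Z_0=z$.
The alternative density is $p(\Psi z;x,\Psi z')$.
The baseline coefficients are smooth with bounded derivatives.
Hence the derivatives of $p$ of order $j\le2$ in $(z,z')$ are at most $Cm^{j/2}\bar g$, where $\bar g$ is a Gaussian density in $(x,z'-z)$ with covariance $C\,\Id/m$ (Friedman, 1964, Chapter 9).
Apply Taylor's formula to the nonnegative function $p$, with a step of length $c\{p/(m\bar g)\}^{1/2}$ against its gradient.
This gives $|\nabla\sqrt p|^2\le Cm\bar g$.

The two densities agree unless $z$ or $z'$ lies in the ball of radius $\varepsilon$, and $\Psi$ moves points by at most $c_1\varepsilon^\beta\le m^{-1/2}$. Therefore
\[
\mathcal H(z)=\iint\Big\{\sqrt{p(\Psi z;x,\Psi z')}-\sqrt{p(z;x,z')}\Big\}^2dx\,dz'
\]
satisfies $\int\mathcal H\nu\le Cc_1^2m\varepsilon^{2\beta+d}$.
So $S=\sum_{l<nm}\mathcal H(Z_{l/m})$ has baseline mean at most $Cc_1^2$.

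Consider a third law for the data.
It uses the alternative transitions as long as the running sum in $S$, including the current term, is at most $c_1$, and the baseline transitions afterwards.
Along every path, its one-step Hellinger affinities with the baseline have product at least $1-c_1/2$.
Its overall affinity with the baseline is an average of these products, so the two laws are within total variation distance $\sqrt{c_1}$.
The third law coincides with the alternative on $\{S\le c_1\}$, and it gives this event probability at least $1-Cc_1-\sqrt{c_1}$.
The baseline and the alternative are thus within $C\sqrt{c_1}$. Taking $c_1$ small finishes the proof.
\pfend

\subsection{Proof of Theorem \ref{Thm-3}}

\noindent\textbf{Proof of Theorem \ref{Thm-3}.}
Under the stated conditions, $r\asymp n^{-1/2}$, $\Delta\to0$, $\epsilon_n\to0$, and
\[
\Delta h^{-d/2}=\sqrt n\,h^\beta\to0 .
\]
Lemma \ref{L1} gives $\|p_t(0,\cdot)/\nu\|_{L^2(\nu)}\le Ce^{-\lambda\xi^2t}t^{-d/4}$, which is integrable in $t$ because $d\le3$.
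Thus $\|\gamma_\xi\|_{L^2(\nu)}\le C\omega_1$ and $V<\infty$.

Fix $\xi$. For $j\ge2$, It\^o's formula gives
\[
U_{ij}=\int_{t_{i-1}}^{t_i}e^{\ii\xi(X_t-X_{t_{i-1}})}\,\cD\varphi_{s_j-t+t_{i-1}}(Z_t)^\top dM_t .
\]
By uniform continuity, $U_{ij}-\cD u_j(\zeta_{i-1})^\top(M_{t_i}-M_{t_{i-1}})$ is a martingale difference with conditional variance $o(\Delta)$, uniformly in $i$ and $j$.
By \eqref{Green}, these differences contribute $o(n^{-1/2})$ to $L_k(0)$ in $L^2$.
The terms with $U_{i1}$ contribute $O(\Delta n^{-1/2})$.
Hence, up to $o(n^{-1/2})$ in $L^2$,
\[
L_k(0)=\frac1{N\Delta}\sum_{i=1}^N\gamma_{\xi,n}(\zeta_{i-1})^\top(M_{t_i}-M_{t_{i-1}}),\qquad
\gamma_{\xi,n}=\frac{1_D}\nu\,\Delta\sum_{l=0}^{k-2}\kappa_l(0,\cdot)\,\cD\varphi_{1-l\Delta}.
\]

The term $l=0$ in $\gamma_{\xi,n}$ has $L^2(\nu)$ norm $O(\Delta h^{-d/2})\to0$.
For fixed $t\in(0,1)$ and $l=\lceil t/\Delta\rceil$, Lemma \ref{L2}(b) and the continuity of $p$ give $\kappa_l(0,\cdot)\to p_t(0,\cdot)$ pointwise.
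After division by $\nu$, the Gaussian bound upgrades this to convergence in $L^2(\nu)$, with norms at most $Ct^{-d/4}$.
Dominated convergence in $t$ gives $\gamma_{\xi,n}\to\gamma_\xi$ in $L^2(\nu)$.
Also, $\sup_{t\le\Delta}\|\gamma_\xi(Z_t)-\gamma_\xi(Z_0)\|_2\to0$, by stationarity and approximation with bounded continuous functions.
The It\^o isometry now yields
\[
\Big\|\sqrt n\,L_k(0)-\frac1{\sqrt n}\int_0^n\gamma_\xi(Z_t)^\top dM_t\Big\|_2\to0 .
\]
The left side is at most $C\omega_{1/2}$. By \eqref{linear} and dominated convergence in $\xi$,
\[
\sqrt n\{\hat F(Q)-F(Q)\}=-\frac{F'(Q)}{\sqrt n}\int_0^n\gamma(Z_t)^\top dM_t+o_p(1).
\]
Up to a uniform error $O(\log n/n)$, the function $\hat F-F$ is Lipschitz on $[-\log n,\log n]$, with constant at most $\int_{1/n}^{\log n}|\hat\varphi(\xi)-\varphi_1(0)|d\xi=O_p(n^{-1/2})$.
Moreover, $\hat Q-Q=O_p(n^{-1/2})$, and $\hat F(\hat Q)=\tau$ with probability tending to one.
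This proves the expansion in \eqref{CLT}.
The ergodic theorem and the martingale central limit theorem give the normal limit.

We turn to efficiency.
By Girsanov's theorem, \eqref{initial}, and the ergodic theorem, the log likelihood ratio of the continuous record under the drift $b+n^{-1/2}aq$ is
\begin{equation}\label{LAN}
\frac1{\sqrt n}\int_0^nq(Z_t)^\top dM_t-\frac12\int q^\top aq\,\nu\,dz+o_p(1).
\end{equation}
For bounded $q$, let $\Xi=\int_0^1q(Z_t)^\top dM_t$.
Under the drift $b+\varepsilon aq$, the distribution function is
\[
F(y)+\varepsilon\E_0[1\{X_1\le y\}\Xi]+O(\varepsilon^2),
\]
uniformly in $y$.
It\^o's formula for the martingale $e^{\ii\xi X_t}\varphi_{1-t}(Z_t)$ gives
\[
\E_0[e^{\ii\xi X_1}\Xi]=\int\gamma_\xi^\top aq\,\nu\,dz .
\]
For $x\ne Q$, we have $1\{x\le Q\}=\frac12-\frac1\pi\int_0^\infty\sin\{\xi(x-Q)\}\,d\xi/\xi$, and the partial integrals are uniformly bounded.
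Since $\E_0\Xi=0$, the derivative of the quantile at $\varepsilon=0$ is
\[
-\frac{\E_0[1\{X_1\le Q\}\Xi]}{F'(Q)}=\int\gamma^\top aq\,\nu\,dz .
\]
The choice $aq=(1,0,\ldots,0)^\top$ shifts the quantile by exactly $\varepsilon$. Hence $\gamma\ne0$ and $V>0$.

By \eqref{LAN}, the experiment is locally asymptotically normal with squared norm $\int q^\top aq\,\nu$.
Since $C_c^\infty$ is dense in $L^2(\nu)$, the derivative of the quantile has squared norm $V$.
The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) then states that the limit law of a regular estimator has the convolution factor $N(0,V)$.
Regularity of $\hat Q$ follows from \eqref{CLT}, \eqref{LAN}, and Le Cam's third lemma.
\pfend

\subsection{Proof of Theorem \ref{Thm-4}}

\noindent\textbf{Proof of Theorem \ref{Thm-4}.}
The proofs of Theorems \ref{Thm-1} and \ref{Thm-3} use the first-step estimator only through \eqref{linear}.
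Since $m^{-1/2}=o(n^{-1/2})$, it is enough to prove
\begin{equation}\label{linear2}
\|\tilde\varphi(\xi)-\varphi_1(0)-L_k(0)\|_2\le C(h^\beta+m^{-1/2})\,\omega_1+n^{-c}r .
\end{equation}
Let $\eta=n^{-1/4}\ge m^{-1/4}$ and $\tilde\rho=\rho+\eta/h$.
Since $k/h\prec n^{(d+2)/(4\beta)}$ and $\beta>d+2$, we have $k\tilde\rho\le n^{-c}$.

\medskip\noindent\emph{Step 0: the measurement errors.}
The coefficients are bounded and $\sigma^2$ has two bounded derivatives.
It\^o's formula and Burkholder's inequality therefore give, for every $p\ge2$,
\begin{equation}\label{RV}
\begin{gathered}
\E|RV_i^\pm-\sigma^2(\zeta_i)|^p\le C_pm^{-p/4},\\
\big|\E\big[\{RV_i^+-\sigma^2(\zeta_i)\}^s\mid\FF_{t_i}\big]\big|\le Cm^{-1/2},\qquad s=1,2.
\end{gathered}
\end{equation}
Fix a small $\varepsilon>0$.
Let $\Omega_i$ be the event that \eqref{short} holds for this $i$ and that $RV_{i-1}^-$, $RV_{i-1}^+$, and $RV_i^+$ all have errors at most $n^\varepsilon\eta$.
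Its complement has negligible probability, and all summands below are bounded by powers of $n$.
We may thus insert or remove $1_{\Omega_i}$ in sums and expectations, and we insert it when applying Lemma \ref{L3} to the measured states.

Suppose that $\Omega_i$ holds and that $\zeta_{i-1}$ or $\zeta_{i-1}^-$ lies in $D$.
By Assumption \ref{A2}(b), the three measured states are then within $\eta'=n^{2\varepsilon}\eta<h$ of the true ones.
As $\varepsilon$ is arbitrary, we write $\eta$ for $\eta'$ in bounds stated with $\prec$.

Let $\Upsilon(z)=\eta'/h+1\{z\text{ is within }\eta'\text{ of a cell boundary}\}$.
Suppose that $|f|+h|\nabla f|\le B_0$ inside the cell of $z$ and its neighbors. Then
\begin{equation}\label{jump}
|f(z')-f(z)|\le CB_0\Upsilon(z)\qquad\text{for }|z'-z|\le\eta'.
\end{equation}
The integral of $\Upsilon$ over a cell is at most $Ch^d\eta'/h$.
For cells $I$ in or next to $D$, Lemmas \ref{L1}(b) and \ref{L3} give
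\begin{equation}\label{count}
\frac1{Nh^d}\sum_{i=1}^N1_I(\zeta_{i-1})1_J(\zeta_i)\{\Upsilon(\zeta_{i-1})+\Upsilon(\zeta_i)\}\prec\frac\eta h\Big(\frac h{\sqrt\Delta}\Big)^d+\delta^2 .
\end{equation}
Summing over the near cells $J$ shows that the same average without $1_J$ is $\prec\tilde\rho$.

Define the bias of the forward measurement by
\[
\Theta_j(z)=\E[u_j(\zeta_i^+)-u_j(\zeta_i)\mid\zeta_i=z]\,1\{|z|\le3\ell_n/2\},
\]
so that $\Theta_0=0$.
For $|z|\le3\ell_n/2$, view $u_j(\zeta_i^+)$ as a function of $RV_i^+$.
By Lemma \ref{L1}(c), its oscillation is at most $C\omega_{s_j}$.
Within distance $ce^{-C|z|}$ of $\psi(z_1)$, its first two derivatives are at most $Ce^{C|z|}\omega_{s_j}$.
Its first-order Taylor remainder is therefore everywhere at most $Ce^{C|z|}\omega_{s_j}\{RV_i^+-\psi(z_1)\}^2$. By \eqref{RV},
\begin{equation}\label{Theta}
|\Theta_j(z)|\le Cm^{-1/2}e^{C|z|}\omega_{s_j}.
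\end{equation}
We now follow the three steps in the proof of Lemma \ref{L4}.

\medskip\noindent\emph{Step 1.}
Define $\tilde\cA_I$ like $\cA_I$, with $\phi_I(\zeta_{i-1}^-)$ as the weight.
For $j\ge2$, \eqref{IV} reads $\tilde u_j=\tilde A^{-1}\tilde B\tilde u_{j-1}$, where
\[
\tilde A_{IJ}=\tilde\cA_I[\phi_J(\zeta_{i-1}^+)^\top],\qquad\tilde B_{IJ}=\tilde\cA_I[R_{i2}\phi_J(\zeta_i^+)^\top].
\]
A measured state lies in the cell of the true state or in a neighbor.
Hence \eqref{jump} and \eqref{count} give $\tn{\tilde A-\hat A}+\tn{\tilde B-\hat B}\prec\tilde\rho$.
It follows that $\tn{\tilde A^{-1}-\Id}\prec\tilde\rho$, and that \eqref{Hbound} holds for $\tilde H=\tilde A^{-1}\tilde B-1_DT$ with $\tilde\rho$ in place of $\rho$.
The proof of \eqref{crude} then applies to $\tilde u_j$.

\medskip\noindent\emph{Step 2.}
Define $\tilde L_j$ by \eqref{Ldef}, with the fraction evaluated at $\zeta_{i-1}^-$ and with the same $U_{il}$.
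Since $\zeta_{i-1}^-$ is $\FF_{t_{i-1}}$-measurable, $\tilde L_j(z)-L_j(z)$ is a martingale sum.
The function $z'\mapsto1_D(z')\kappa_l(z,z')/\nu(z')$ belongs to $\VV$.
By \eqref{jump}, its values at $\zeta_{i-1}^-$ and $\zeta_{i-1}$ differ by $\prec\Upsilon(\zeta_{i-1})g_{h^2+l\Delta}(z-\zeta_{i-1})$.
By \eqref{count} and \eqref{Green}, the predictable variation is $\prec\tilde\rho r^2$, and the increments are again $\prec\delta^2$.
As for \eqref{Lsup}, we obtain
\begin{equation}\label{Ltilde}
\max_j\|\tilde L_j-L_j\|_w\prec\tilde\rho^{1/2}r+\delta^2\le n^{-c}r .
\end{equation}

\noindent\emph{Step 3.}
The errors $\tilde e_j=\tilde u_j-v_j$ satisfy \eqref{recursion} with $\tilde H$, $\tilde u_{j-1}$, and $\tilde f_j$, where $\tilde f_j$ has the coefficients
\[
\tilde A^{-1}\tilde\cA\big[R_{ij}v_{j-1}(\zeta_i^+)-(1_Dv_j)(\zeta_{i-1}^+)\big].
\]
Dropping $1_D$ changes $\tilde\cA[\cdot]$ only on the boundary cells of $D$, which is negligible for $\|\cdot\|_w$.
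The bracket then equals $U_{ij}+\tilde U'_{ij}+U''_{ij}$.
Here $\tilde U'_{ij}$ is $U'_{ij}$ evaluated at the forward measurements, and
\[
U''_{ij}=R_{ij}\{u_{j-1}(\zeta_i^+)-u_{j-1}(\zeta_i)\}-\{u_j(\zeta_{i-1}^+)-u_j(\zeta_{i-1})\}.
\]

For the first term, Lemma \ref{L3} gives $\tilde\cA_I[U_{ij}]\prec h^\beta$.
Let $\tilde f_j^0$ have these coefficients, so that $\tilde L_j=\sum_{l\le j}T^{j-l}\tilde f_l^0$.

For the second term, compare the polynomial $v_j$ with the Taylor polynomial of $u_j$ on each cell.
Lemma \ref{L2}(c) and the equivalence of norms on polynomials show that $|v_j-u_j|+h|\nabla(v_j-u_j)|\prec h^\beta$ inside the cells.
By \eqref{jump} and \eqref{count}, $\tilde\cA_I[\tilde U'_{ij}]-\cA_I[U'_{ij}]\prec\tilde\rho h^\beta$.
Hence $\tilde\cA_I[\tilde U'_{ij}]\prec\tilde\rho r$.

For the third term, $U''_{ij}\prec\eta$ on $\Omega_i\cap\{\zeta^-_{i-1}\in D\}$.
By Lemma \ref{L3}, $\tilde\cA_I[U''_{ij}]$ differs from its mean by $\prec\delta\eta\le h^\beta\eta/h$.
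When $|\zeta_{i-1}|\le\ell_n+1$, the Markov property gives
\[
\E(U''_{ij}\mid\FF_{t_{i-1}})=(P\Theta_{j-1}-\Theta_j)(\zeta_{i-1})
\]
up to a negligible error.
After this conditioning, replacing $\phi_I(\zeta_{i-1}^-)$ by $\phi_I(\zeta_{i-1})$ changes the mean by $\prec r\eta/h$, in view of \eqref{jump} and \eqref{Theta}.
The resulting mean is the coefficient vector of $T\Theta_{j-1}-\Pi\Theta_j$ on $I$.

Combining the three terms with $\tn{\tilde A^{-1}-\Id}\prec\tilde\rho$, we get
\[
\|\tilde f_j-\tilde f_j^0-(T\Theta_{j-1}-\Pi\Theta_j)\|_w\prec\tilde\rho r .
\]
The accumulated bias telescopes:
\[
\mathcal B_j=\sum_{l=1}^jT^{j-l}(T\Theta_{l-1}-\Pi\Theta_l)=-\Pi\Theta_j+\sum_{l=1}^{j-1}T^{j-l}\Pi^\perp\Theta_l .
\]
By Lemma \ref{L2}(a) and \eqref{Theta}, $|\mathcal B_j(z)|\le Cm^{-1/2}e^{C|z|}\omega_{s_j}$.
In particular, $\|\mathcal B_j\|_w\prec r$.
Iterating the recursion as in \eqref{close} gives
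\[
\max_j\|\tilde e_j-\tilde L_j-\mathcal B_j\|_w\prec k\tilde\rho\,\big(r+\max_j\|\tilde e_j\|_w\big).
\]
With \eqref{Lsup} and \eqref{Ltilde}, this yields $\tilde e_k(0)-L_k(0)-\mathcal B_k(0)\prec n^{-c}r$.
Finally, $|\mathcal B_k(0)|\le Cm^{-1/2}\omega_1$.
Adding Lemma \ref{L2}(c) and treating the truncation as in Lemma \ref{L4} proves \eqref{linear2}.
\pfend

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Annali della Scuola Normale Superiore di Pisa}, 22, 607--694.

Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 33--57.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Processes and their Applications}, 21, 179--193.

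Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. \emph{Annals of Statistics}, 19, 760--777.

Chen, R., Yang, L., and Hafner, C. (2004). Nonparametric multistep-ahead prediction in time series analysis. \emph{Journal of the Royal Statistical Society, Series B}, 66, 669--686.

Comte, F. and Marie, N. (2024). Nonparametric estimation of the transition density function for diffusion processes. arXiv:2404.00157.

Dalalyan, A. and Rei\ss, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probability Theory and Related Fields}, 137, 25--47.

Dimitriadis, T. and Halbleib, R. (2022). Realized quantiles. \emph{Journal of Business \& Economic Statistics}, 40, 1346--1361.

Engle, R. F. and Manganelli, S. (2004). CAViaR: Conditional autoregressive value at risk by regression quantiles. \emph{Journal of Business \& Economic Statistics}, 22, 367--381.

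Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3, 100--118.

Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

Gatta, F., Lillo, F., and Mazzarisi, P. (2025). A high-frequency approach to realized risk measures. arXiv:2510.16526.

Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika}, 38, 481--482.

Gobet, E., Hoffmann, M., and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Annals of Statistics}, 32, 2223--2253.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

Hansen, P. R., Huang, Z., and Shek, H. H. (2012). Realized GARCH: a joint model for returns and realized measures of volatility. \emph{Journal of Applied Econometrics}, 27, 877--906.

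Hansen, P. R. and Lunde, A. (2014). Estimating the persistence and the autocorrelation function of a time series that is measured with error. \emph{Econometric Theory}, 30, 60--93.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28, 453--468.

Kim, D., Oh, M., and Wang, Y. (2021). Conditional quantile analysis for realized GARCH models. arXiv:2108.01967.

Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'tseva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8, 1348--1360.

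van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. \emph{Journal of the American Statistical Association}, 104, 1696--1712.

\v{Z}ike\v{s}, F. and Barun\'ik, J. (2016). Semi-parametric conditional quantile models for financial returns and realized volatility. \emph{Journal of Financial Econometrics}, 14, 185--226.

\endgroup
\end{document}
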